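\documentclass[journal,10pt,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\ga}{\boldsymbol{\gamma}}
\newcommand{\gh}{\hat{\boldsymbol{\gamma}}}
\newcommand{\ta}{\boldsymbol{\tau}}
\newcommand{\Sg}{\boldsymbol{\Sigma}}
\newcommand{\Sh}{\hat{\boldsymbol{\Sigma}}}
\newcommand{\mm}{\boldsymbol{\Phi}}
\newcommand{\ph}{\boldsymbol{\phi}}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\Rp}{\mathbb{R}^M_+}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Sparse Bayesian Learning Updates as Damped Multiplicative Steps: A Short Convergence Proof for $p$-SBL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse Bayesian Learning (SBL) is often carried out with multiplicative updates. Balaji, Chen, Cabric and Rao recently stated that the $p$-SBL update converges to a stationary point for every exponent $0<p\le1$, and that the expectation-maximization (EM) update is a descent step for the same majorizer. They give separate arguments for $p<1$, for $p=1$ and for EM. We replace all three with one. The majorizer factors coordinate by coordinate, and the factorization shows that every point between the current estimate and Tipping's update is a descent step. Both $p$-SBL and EM select such a point. We derive the majorizer by expanding a single square, which also shows that the noise variance guarantees a sufficient decrease of the objective, even at $p=1$. Stationarity of all limit points follows at once. The classical {\L}ojasiewicz inequality then shows that the whole sequence converges, with no assumption that the stationary points are isolated.
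\end{abstract}

\section{Introduction}
In sparse signal recovery from multiple measurement vectors, one observes
\begin{equation}
\vv y_l=\mm\vv x_l+\vv n_l,\qquad l=1,\ldots,L,
\end{equation}
where $\mm=[\ph_1,\ldots,\ph_M]$ is a known $N\times M$ matrix, the vectors $\vv x_l$ share a small support, and $\vv n_l$ is white Gaussian noise of variance $\sigma^2$. Sparse Bayesian Learning (SBL)~\cite{tipping,wipfrao} gives each coefficient its own prior variance and fits these variances by maximum likelihood. The fitting problem is non-convex and is solved iteratively. Two lines of work bear on whether the iterations converge.

\textit{Update rules for SBL:} The classical rules are expectation-maximization (EM) and the multiplicative update (MU) of MacKay and Tipping~\cite{mackay,tipping}. Raising the MU factor to a power $p$ gives the $p$-SBL family~\cite{nannuru,balaji}. The case $p=1/2$ comes from the bounds of Wipf and Nagarajan~\cite{wipfnag} and has a majorization-minimization (MM) derivation~\cite{hashemi}. Balaji \emph{et al.}~\cite[Theorem~1]{balaji} stated convergence for all $0<p\le1$ and showed that EM decreases the same majorizer. They build the majorizer from a variational formula. They then use H\"older's inequality and its equality case for $p<1$, a Hessian computation for $p=1$, and a further computation with a beamforming bound for EM. Their argument ends at descent and does not treat the passage to the limit.

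\textit{Related convergence analyses:} For the Itakura--Saito divergence, the diagonal analogue of the SBL objective, monotonicity at $p=1$ is due to Cao \emph{et al.}~\cite{cao}. F\'evotte and Idier~\cite{fevotte} developed the idea of stepping across a majorizer to a point of equal height. Zhou \emph{et al.}~\cite{zhou} analyzed $p=1/2$ for variance components, obtaining a single limit when the fixed points are isolated. Ollila \emph{et al.}~\cite{ollila} proved sufficient decrease for different SBL iterations under step-size control. Their proof uses a two-factor sign test like ours, and the same bound on sublevel sets. Absil \emph{et al.}~\cite{absil} showed how the {\L}ojasiewicz inequality~\cite{loja} makes the iterates of descent methods converge.

This leaves a natural question: \textit{Is there one elementary argument that covers every $p$-SBL step and the EM step, and is strong enough to give convergence?} Our answer has three parts.
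\begin{enumerate}
\item We write both rules as damped MU steps. One factorization shows that no such step increases the majorizer.
\item We derive the majorizer by a direct expansion that retains a slack term due to $\sigma^2>0$. As a result, $p=1$ needs no special treatment.
\item We complete the passage from descent to convergence, and state what holds on the boundary of the orthant.
\end{enumerate}

\subsection{Notation and Outline}
We keep the notation of~\cite{balaji} where possible. The $i^{\text{th}}$ entry of $\vv x$ is $\vv x[i]$. Products, quotients, powers, moduli and inequalities of vectors are taken entry by entry, with $0/0=0$ and $c/0=+\infty$ for $c>0$. The all-ones vector is $\vv 1$, and $\|\cdot\|$ is the Euclidean or spectral norm. The data may be real or complex, and $(\cdot)^H$ is the conjugate transpose. Section~\ref{sec:sbl} recalls the objective and the update rules. Section~\ref{sec:main} states and discusses the theorem, and Section~\ref{sec:conc} concludes. The complete proof is in Appendix~\ref{app:proof}.

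\section{Sparse Bayesian Learning}\label{sec:sbl}
Throughout, $\sigma^2>0$ and no column of $\mm$ is zero, so that the updates below are defined. For $\ga\in\Rp$, let $\Sg(\ga)=\mm\diag(\ga)\mm^H+\sigma^2\vv I$. SBL minimizes
\begin{equation}\label{eq:f}
f(\ga)=\log\det\Sg(\ga)+\frac1L\sum_{l=1}^L\vv y_l^H\Sg(\ga)^{-1}\vv y_l
\end{equation}
over $\Rp$. The gradient is $\nabla f=\vv T_2-\vv T_1$, where
\begin{align}
\vv T_1(\ga)[i]&=\frac1L\sum_{l=1}^L|\ph_i^H\Sg(\ga)^{-1}\vv y_l|^2\ge0,\\
\vv T_2(\ga)[i]&=\ph_i^H\Sg(\ga)^{-1}\ph_i>0.
\end{align}

\begin{definition}
A point $\ga\in\Rp$ is \emph{stationary} if $\ga\,\nabla f(\ga)=\vv0$, that is, if $\vv T_1(\ga)$ and $\vv T_2(\ga)$ agree on the support of $\ga$. It is a \emph{Karush--Kuhn--Tucker (KKT) point} if in addition $\nabla f(\ga)\ge\vv0$.
\end{definition}

\subsection{The Update Rules}
Write $\vv r=\vv T_1/\vv T_2$. From a current estimate $\gh$, the $p$-SBL and EM rules produce
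\begin{align}
\ga^{(p)}&=\vv r(\gh)^p\,\gh,\qquad 0<p\le1,\label{eq:p}\\
\ga^{\mathrm{EM}}&=\gh+\bigl(\vv T_1(\gh)-\vv T_2(\gh)\bigr)\gh^2.\label{eq:em}
\end{align}
The MU rule is \eqref{eq:p} with $p=1$.

\section{Damped Multiplicative Steps: One Argument for $p$-SBL and EM}\label{sec:main}

\subsection{Rewriting the Update Rules}
We call $\ga$ a \emph{damped MU step} from $\gh$ if each $\ga[i]$ lies between $\gh[i]$ and $\vv r(\gh)[i]\,\gh[i]$. Equivalently,
\begin{equation}\label{eq:damped}
\ga=\gh+\ta\,\bigl(\vv r(\gh)-\vv1\bigr)\,\gh
\quad\text{for some }\ta\in[0,1]^M.
\end{equation}

\subsubsection{$p$-SBL} For $r\ge0$, the number $r^p$ lies between $1$ and $r$. Hence \eqref{eq:p} is a damped MU step, with
\begin{equation}\label{eq:tau}
\ta[i]=\frac{r^p-1}{r-1},\qquad r=\vv r(\gh)[i],
\end{equation}
where we take $\ta[i]=p$ if $r=1$.

\subsubsection{EM} The rule \eqref{eq:em} has the form \eqref{eq:damped} with $\ta=\gh\,\vv T_2(\gh)$. The proof will show that this vector lies in $[0,1]^M$.

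\subsection{Convergence of $p$-SBL}
The majorizer of~\cite{balaji}, with its additive constant written out, is
\begin{multline}\label{eq:g}
g(\ga;\gh)=\vv1^T\Bigl(\ga\,\vv T_2(\gh)+\frac{\gh^2\,\vv T_1(\gh)}{\ga}\Bigr)\\
+f(\gh)-\gh^T\bigl(\vv T_1(\gh)+\vv T_2(\gh)\bigr).
\end{multline}
The following is Theorem~1 of~\cite{balaji}, with the behavior on the boundary made explicit.

\begin{theorem}\label{th:main}
Let $0<p\le1$.
\begin{enumerate}
\item[(a)] For all $\ga,\gh\in\Rp$, we have $f(\ga)\le g(\ga;\gh)$ and
\[
g(\ga^{(p)};\gh)\le g(\gh;\gh)=f(\gh).
\]
\item[(b)] From every $\ga_0\in\Rp$, the iterates $\ga_{j+1}=\vv r(\ga_j)^p\,\ga_j$ converge to a stationary point $\ga_*$ of $f$, and $f(\ga_{j+1})<f(\ga_j)$ unless $\ga_j$ is stationary. Furthermore, $\nabla f(\ga_*)[i]\ge0$ for each $i$ such that $\ga_j[i]>0$ for all $j$. In particular, $\ga_*$ is a KKT point if the iterates stay positive.
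\item[(c)] For all $\gh\in\Rp$, we have $g(\ga^{\mathrm{EM}};\gh)\le g(\gh;\gh)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

\textit{Remarks:}
\begin{enumerate}
\item Parts (a) and (c), strict descent, and the stationarity of every limit point use only linear algebra and calculus. These statements already include every conclusion drawn in the proof in~\cite{balaji}. The {\L}ojasiewicz inequality enters only afterwards, to show that there is exactly one limit point.

\item At $p=1$ the majorizer keeps its value, so strict descent must come from the gap $g-f$. In~\cite{balaji} the gap is attributed to the log-determinant, on the grounds that the negative of its Hessian has positive entries. This does not control displacements of mixed sign. Indeed, the log-determinant is constant along any $\vv d$ with $\mm\diag(\vv d)\mm^H=\vv0$. Such a $\vv d\ne\vv0$ exists for every uniform linear array with $M\ge2N$, since Hermitian Toeplitz matrices have real dimension $2N-1$. Lemma~\ref{lem:gap} finds the gap in the data term instead.

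\item Stationarity cannot be read as $\vv T_1=\vv T_2$ in every coordinate, because $\nabla f>\vv0$ everywhere when the data are zero. The positivity condition in (b) cannot be dropped either, even for a positive start. Take $L=1$, $\sigma^2=1$ and
\[
\mm=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad
\vv y=\begin{bmatrix}2\\4\end{bmatrix},\quad
\ga_0=\begin{bmatrix}1\\1\end{bmatrix}.
\]
Then $\Sg(\ga_0)^{-1}\vv y=[0,2]^T$, so the first coordinate is zero from the first step on. At $\ga=[0,t]^T$ we have $\vv r[2]=18/(1+2t)$. The second coordinate therefore stays positive, and (b) forces $\ga_*=[0,17/2]^T$. At this point $\nabla f[1]=19/36-25/36<0$. In general, a positive coordinate becomes zero only if $\ph_i^H\Sg(\ga_j)^{-1}\vv y_l=0$ exactly, for every $l$.

\item The proof of (b) uses only that the damping factors stay in some interval $[\tau_0,1]$ with $\tau_0>0$. It therefore also covers the convex combinations of EM and finitely many $p$-SBL rules proposed in~\cite{balaji}. The weights may vary with $j$, provided the total weight of the $p$-SBL rules stays bounded away from zero.
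\end{enumerate}

\section{Conclusion and Future Work}\label{sec:conc}
The $p$-SBL and EM rules both move each variance toward its MU value without passing it. This one property gives descent on their common majorizer. Positive noise variance turns it into a sufficient decrease of the objective, from which convergence of $p$-SBL follows. The argument does not give convergence of the pure EM iterates, which is not part of the theorem, because the EM damping factor vanishes as a variance tends to zero. That case, and the case of an estimated noise variance, are natural next questions.

\appendices
\section{Proof of Theorem~\ref{th:main}}\label{app:proof}

\subsection{The Majorizer}
Fix $\ga,\gh\in\Rp$. Let $\vv T_1,\vv T_2,\vv r$ be evaluated at $\gh$, and put $\Sg=\Sg(\ga)$, $\Sh=\Sg(\gh)$ and
\[
\vv d=\ga-\gh,\quad
P=(\vv T_1-\vv T_2)^T\vv d,\quad
Q=\vv1^T\frac{\vv T_1\vv d^2}{\ga}.
\]
Expanding $\vv d^2$ shows that \eqref{eq:g} is
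\begin{equation}\label{eq:gPQ}
g(\ga;\gh)=f(\gh)-P+Q.
\end{equation}
The matrix $\vv B(\ga)=\Sg^{-1/2}\mm\diag(\sqrt{\ga})$ satisfies $\vv B\vv B^H=\vv I-\sigma^2\Sg^{-1}$. Hence
\begin{equation}\label{eq:B}
\|\vv B(\ga)\|^2=1-\kappa(\ga),\qquad
\kappa(\ga):=\frac{\sigma^2}{\|\Sg\|}\in(0,1].
\end{equation}

\begin{lemma}\label{lem:gap}
If $Q<\infty$, then $f(\ga)\le f(\gh)-P+(1-\kappa(\ga))\,Q$.
\end{lemma}
\begin{proof}
For a snapshot $\vv y$, let $\vv z=\Sh^{-1}\vv y$, $\vv q=\mm^H\vv z$ and $\vv w=\vv d\,\vv q$. Since $\Sg=\Sh+\mm\diag(\vv d)\mm^H$, we have $\vv y=\Sg\vv z-\mm\vv w$. Therefore
\begin{align*}
\vv y^H\Sg^{-1}\vv y
&=\vv z^H\Sg\vv z-2\,\vv d^T|\vv q|^2+\|\Sg^{-1/2}\mm\vv w\|^2\\
&=\vv y^H\Sh^{-1}\vv y-\vv d^T|\vv q|^2+\bigl\|\vv B(\ga)\,(\vv w/\sqrt{\ga})\bigr\|^2,
\end{align*}
where $Q<\infty$ ensures that $\vv w[i]=0$ whenever $\ga[i]=0$. Over the snapshots, $|\vv q|^2$ averages to $\vv T_1$ and $\|\vv w/\sqrt{\ga}\|^2$ averages to $Q$. By \eqref{eq:B}, the data term of $f$ increases by at most $-\vv d^T\vv T_1+(1-\kappa(\ga))Q$. By concavity, the log-determinant increases by at most $\vv d^T\vv T_2$. Adding the two bounds proves the lemma.
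\end{proof}

Comparing with \eqref{eq:gPQ} gives $f(\ga)\le g(\ga;\gh)$, which is trivial when $Q=\infty$. Equality holds at $\ga=\gh$.

\subsection{Descent of $p$-SBL and EM}
Let $\ga$ be a damped MU step from $\gh$. If $\ga[i]>0$, the $i^{\text{th}}$ summand of $Q-P$ factors as
\begin{equation}\label{eq:factor}
\frac{\vv T_2[i]}{\ga[i]}\,
\bigl(\ga[i]-\gh[i]\bigr)\bigl(\ga[i]-\vv r[i]\,\gh[i]\bigr)\le0.
\end{equation}
If $\ga[i]=0$, then $\vv T_1[i]\,\gh[i]=0$ and the summand is $-\vv T_2[i]\,\gh[i]\le0$. Thus $0\le Q\le P$, and \eqref{eq:gPQ} and Lemma~\ref{lem:gap} give
\begin{equation}\label{eq:descent}
g(\ga;\gh)\le g(\gh;\gh),\qquad
f(\gh)-f(\ga)\ge\kappa(\ga)P\ge0.
\end{equation}
The $p$-SBL update is a damped MU step, which proves (a). So is the EM update: its factor $\gh[i]\,\vv T_2[i]$ is the squared norm of the $i^{\text{th}}$ column of $\vv B(\gh)$, and is at most $1$ by \eqref{eq:B}. This proves (c).

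\subsection{Convergence of the Iterates}
\textit{Limit points are stationary.} By \eqref{eq:descent}, $f(\ga_j)$ is non-increasing. We also have
\[
f(\ga)\ge\log\|\Sg(\ga)\|+(N-1)\log\sigma^2
\]
and $\|\Sg(\ga)\|\ge\ga[i]\|\ph_i\|^2$. So the iterates stay in a compact set, and $f(\ga_j)$ decreases to a finite value $f_*$. On this set, $\kappa$ and the entries of $\vv T_2$ lie between positive constants, and the entries of $\vv r$ are at most some $R\ge1$. By the mean value theorem, the factors \eqref{eq:tau} are then at least $pR^{p-1}$.

Put $\vv u_j=\sqrt{\ga_j}$ and $\vv e_j=(\vv r(\ga_j)-\vv1)\,\vv u_j$. At step $j$, \eqref{eq:damped} gives $P=\vv1^T(\ta\,\vv T_2\,\vv e_j^2)$. Hence, by \eqref{eq:descent}, there is a $c>0$ such that for all $j$
\begin{equation}\label{eq:suff}
f(\ga_j)-f(\ga_{j+1})\ge c\,\|\vv e_j\|^2.
\end{equation}
Since $\vv e_j=\vv0$ exactly when $\ga_j$ is stationary, descent is strict at all other iterates. Also $\vv e_j\to\vv0$, so by continuity every limit point is stationary.

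\textit{There is one limit point.} We use the {\L}ojasiewicz gradient inequality~\cite{loja,absil}:
\begin{quote}
If $F$ is real analytic near $\bar{\vv u}\in\mathbb R^M$, then there are $\theta\in(0,1)$ and $C>0$ such that $|F(\vv u)-F(\bar{\vv u})|^\theta\le C\|\nabla F(\vv u)\|$ on a neighborhood of $\bar{\vv u}$.
\end{quote}
We apply it after the standard substitution $F(\vv u)=f(\vv u^2)$. This function is real analytic on all of $\mathbb R^M$, because $\Sg(\vv u^2)\succeq\sigma^2\vv I$. Its gradient at $\vv u_j$ is $-2\,\vv T_2(\ga_j)\,\vv e_j$.

The limit points of $(\vv u_j)$ form a compact set on which $F=f_*$. Cover it by finitely many open neighborhoods as above, and let $\theta$ be the largest of their exponents. For large $j$, the point $\vv u_j$ lies in one of them and $\delta_j:=f(\ga_j)-f_*\le1$. So $\delta_j^\theta\le C'\|\vv e_j\|$ for a constant $C'$.

We now telescope as in~\cite{absil}. For large $j$ with $\delta_j>0$, concavity of $t\mapsto t^{1-\theta}$ and \eqref{eq:suff} give
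\[
\delta_j^{1-\theta}-\delta_{j+1}^{1-\theta}
\ge(1-\theta)\frac{\delta_j-\delta_{j+1}}{\delta_j^{\theta}}
\ge\frac{(1-\theta)c}{C'}\,\|\vv e_j\|.
\]
If $\delta_j=0$, then $\vv e_j=\vv0$ by \eqref{eq:suff}. Summing over $j$ gives $\sum_j\|\vv e_j\|<\infty$. Since $|\sqrt s-1|\le|r-1|$ for every $s$ between $1$ and $r\ge0$, we have $\|\vv u_{j+1}-\vv u_j\|\le\|\vv e_j\|$. Thus $(\vv u_j)$ is Cauchy, and $\ga_j$ converges to a stationary point $\ga_*$.

\textit{Sign of the gradient.} We finish with the usual argument for multiplicative updates (cf.~\cite{zhou}). Suppose that $\ga_j[i]>0$ for all $j$ and that $\nabla f(\ga_*)[i]<0$. Then $\vv r(\ga_j)[i]>1$ for large $j$, so $\ga_j[i]$ is eventually increasing and $\ga_*[i]>0$. This contradicts $\ga_*[i]\,\nabla f(\ga_*)[i]=0$, and (b) is proved.\hfill$\square$

\end{document}
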